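# Sharp Exponential Accuracy Limits for Nonnegative Lag Kernels of Fractional Relaxation on Low-Frequency Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikseresht describes the thermal inertia of a building stock by the Cole–Cole response of order $\alpha$ and samples it with lag weights that are nonnegative and sum to one. These weights are first-order accurate. We determine how accurate any weights with these two properties can be. For $0<\alpha<1$, a fixed stock and a fixed frequency band, the smallest error in the frequency response is $\exp[-(K_\alpha+o(1))/\eta]$ as the sampling step tends to zero, where $\eta$ is the band edge in radians per step. The worst error over all time constants obeys the same law with a constant $K^*_\alpha$. Both constants are given by an extremal problem for entire functions, which we evaluate within a factor of three for every order. They are at most $\frac\pi2j_\alpha^2$ and $\frac\pi2j_{-\alpha}^2$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. Equality holds exactly when $\alpha=\frac12$, which gives $K_{1/2}=\pi^3/2$ and $K^*_{1/2}=\pi^3/8$. In every family of kernels that attains $K_{1/2}$, the rescaled weight at a fixed lag tends to zero unless the lag is a perfect square.

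**Index Terms:** Fractional relaxation, nonnegative kernels, positive quadrature, lower bounds, entire functions, Bessel zeros.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\alpha,\bar\tau,c$ | Order, median time constant (steps) and $c=\bar\tau^\alpha$. |
| $g_c,\ w_n$ | Exact impulse response and weight at lag $n$. |
| $\eta,\ \Delta$ | Band edge and error of a kernel on the band. |
| $\mathcal E,\ \mathcal E^*$ | Best error of a kernel and of a monotone scheme. |
| $\mathcal B_\sigma,\ \mathcal S_\sigma$ | Classes of entire test functions. |
| $I_\gamma(F)$ | The integral $\int_0^\infty F(x)x^{\gamma-1}dx$. |
| $K_\alpha,\ K^*_\alpha$ | Accuracy exponents. |

## I. Introduction

Temperature acts on buildings continuously, but a load forecaster sees it only at the sampling times and must replace the thermal response by a weighted sum of past readings. Nikseresht [1] derives the Cole–Cole response [2] from the dispersion of building time constants and discretizes it with the transfer function $1/[1+c(1-z)^\alpha]$. His Theorem 1 shows that for $\alpha\le1$ the weights are physically admissible, meaning nonnegative with unit sum. Their error is proportional to the sampling step. This paper asks how much of that error admissibility really forces.

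Three lines of earlier work come close to this question.

*Sign-preserving discretizations.* Fractional multistep methods reach high order [3], without a general guarantee on signs. Li and Wang [4] study schemes that preserve complete monotonicity, including the one used in [1] and the L1 scheme, whose errors are powers of the step. For the ordinary derivative, unconditional positivity restricts the classical methods to first order [5].

*Positive quadrature.* Alpert [6] obtains positive rules of high order for singular integrals by placing nodes off the grid, where a forecaster has no data. On an equidistant grid, positivity limits the polynomial degree of exactness to the order of the square root of the number of nodes [7], [8].

*Sign changes of band-limited functions.* Logan [9], Gorbachev, Ivanov and Tikhonov [10], and Carneiro, Ismoilov and Ramos [11] find how early the last sign change of a band-limited function can occur. Their sign conditions hold on a half-line, whereas sampling imposes them only at the integers.

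To our knowledge, the best exponential rate of nonnegative kernels has not been determined for any fractional order. For $0<\alpha<1$ and the error on a frequency band, we prove the following.

1. *The limit for a fixed stock.* As the step tends to zero, the best error is $\exp[-(K_\alpha+o(1))/\eta]$. The lower bound covers every admissible kernel, however it is constructed.
2. *The limit over all time constants.* The worst case over $c$ has an exponent $K^*_\alpha$. It is attained by replacing $(1-z)^\alpha$ with a monotone difference operator that depends on the band but not on $c$.
3. *The constants.* Theta series and Bessel functions bound both exponents within a factor of three. The Bessel bounds are attained only at $\alpha=\frac12$, which lies between the heating orders 0.45 and 0.57 estimated in [1].
4. *The shape of optimal kernels.* For a fixed stock with $\alpha=\frac12$, attaining the best exponent determines the limit of every rescaled weight, and the limit is supported on the perfect squares.

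Section II defines the errors and Section III develops the test functions that control them. Section IV gives the two limits, Section V evaluates them and Section VI concludes. The supplementary material contains all proofs.

## II. Problem Setting

Time is measured in sampling steps.

**Assumption 1 (Building stock).** The order $\alpha\in(0,1)$ is fixed, and the exact response is the probability density $g_c$ on $(0,\infty)$ with Laplace transform $1/(1+cs^\alpha)$, where $c=\bar\tau^\alpha>0$.

In terms of the Mittag-Leffler function (see [1, Proposition 1]),
$$g_c(x)=\frac{x^{\alpha-1}}{c\,\Gamma(\alpha)}\,q(x/\bar\tau),\qquad q(y)=\Gamma(\alpha)E_{\alpha,\alpha}(-y^\alpha).\tag{1}$$
The function $q$ is continuous and positive on $[0,\infty)$, with $q(0)=1$ and $q(y)\sim y^{-2\alpha}\Gamma(1+\alpha)/\Gamma(1-\alpha)$ as $y\to\infty$. Hence $q(y)\asymp(1+y)^{-2\alpha}$.

**Assumption 2 (Admissibility).** A kernel is a sequence $(w_n)_{n\ge0}$ with $w_n\ge0$ and $\sum_nw_n=1$.

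**Assumption 3 (Band).** Accuracy is required at the frequencies $|\theta|\le\eta$, where $0<\eta\le1$.

The error of a kernel and the best error are
$$\Delta(w;c,\eta)=\sup_{|\theta|\le\eta}\Big|\sum_{n\ge0}w_ne^{-in\theta}-\frac1{1+c(i\theta)^\alpha}\Big|,\qquad \mathcal E(c,\eta)=\inf_w\Delta(w;c,\eta).\tag{2}$$
Refining the sampling of a given stock on a given physical band means letting $\eta\to0$ with $\bar\tau\eta$ fixed. In this limit the kernel of [1] has $\Delta\asymp\eta$, because $(1-e^{-i\theta})^\alpha=(i\theta)^\alpha[1-i\alpha\theta/2+O(\theta^2)]$. Weights of arbitrary sign would give infimum zero in (2), since polynomials are dense in the continuous functions on an arc. Thus $\mathcal E$ measures the cost of admissibility alone.

A *monotone scheme* is a function $\phi(z)=\sum_{j\ge1}b_j(1-z^j)$ with summable $b_j\ge0$, such as $(1-z)^\alpha$. A geometric series shows that the coefficients $w^{\phi,c}$ of $1/(1+c\phi)$ form a kernel for every $c>0$. Therefore
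$$\mathcal E^*(\eta):=\inf_\phi\,\sup_{c>0}\Delta(w^{\phi,c};c,\eta)\ \ge\ \sup_{c>0}\mathcal E(c,\eta).\tag{3}$$

## III. Certificates of Inaccuracy

### A. An Extremal Problem

A function that is nonnegative at the integers and has a negative integral against $g_c$ separates $g_c$ from every kernel. This is the classical duality of moment problems [12]. Here the relevant functions turn out to be band-limited in the square root of the lag.

Let $\mathcal B_\sigma$ consist of the entire functions $F$, real on the real axis, for which $F(r^2)$ has exponential type at most $\sigma$ in $r$. Let $\mathcal S_\sigma$ consist of those that decay faster than every power on $[0,\infty)$. For $p\in\{0,1\}$ and $\gamma\in(0,1)$, a *$(p,\gamma)$-certificate* is a function $F\not\equiv0$ in some $\mathcal B_\sigma$ such that
$$I_\gamma(|F|)<\infty,\qquad I_\gamma(F)\le0,\qquad F(n)\ge0\ \text{ for all integers }n\ge p.$$
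Let $\sigma_p(\gamma)$ be the infimum of the $\sigma$ for which $\mathcal B_\sigma$ contains one, and set
$$K_\alpha=\frac\pi8\,\sigma_0(\alpha)^2,\qquad K^*_\alpha=\frac\pi8\,\sigma_1(1-\alpha)^2.\tag{4}$$
Theorem 3 shows that both numbers are positive and finite.

### B. From the Band to Test Functions

**Proposition 1 (Transfer).** Let $F\in\mathcal S_\sigma$ and $m>\pi\sigma^2/8$. There is a constant $C=C(F,m)$ such that every kernel with $\Delta(w;c,\eta)\le e^{-m/\eta}$ satisfies
$$\Big|\sum_nw_nF(n)-\int_0^\infty Fg_c\,dx\Big|\le C\eta.$$

The proof writes $F$ as a superposition of exponentials $e^{-sx}$, with $s$ on a circle tangent to the band, and bounds the error on that circle by harmonic measure.

### C. From Band-Limited Functions to Certificates

The next results go in the opposite direction and produce the same factor $\pi/8$. The square root of $-z$ always has a nonnegative real part.

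**Lemma 1 (Growth).** Let $\sigma>0$ and $m=\pi\sigma^2/8$, and let $F$ be real entire with $|F(x)|\le S(1+x)^3$ for $x\ge0$. Suppose that either

(a) $\eta=0$ and $F\in\mathcal B_\sigma$, or

(b) $\eta>0$, $F$ has exponential type at most $\eta$, and $|F|\le Se^{m/\eta}$ on $\mathbb R$.

Then, for all $z\in\mathbb C$,
$$|F(z)|\le8S(1+|z|)^3\exp\big(\eta|\operatorname{Im}z|+\sigma\operatorname{Re}\sqrt{-z}\big).\tag{5}$$

**Proposition 2 (Compactness).** Fix $p$, $\gamma$ and $\sigma>0$, and let $m=\pi\sigma^2/8$. Let $\eta_k,\varepsilon_k\in[0,1]$ tend to zero, and put $\rho_k(x)=x^{\gamma-1}q(\varepsilon_kx)$. Let $F_k$ be real entire, bounded on $[0,\infty)$ and nonnegative at the integers $n\ge p$, with
$$\int_0^\infty|F_k|\rho_k\,dx=1,\qquad\int_0^\infty F_k\rho_k\,dx\le0.$$
If $\eta_k=0$, assume that $F_k\in\mathcal B_\sigma$. Otherwise assume that $F_k$ has exponential type at most $\eta_k$ and $|F_k|\le e^{m/\eta_k}$ on $\mathbb R$. Then a subsequence converges locally uniformly to a $(p,\gamma)$-certificate in $\mathcal B_\sigma$.

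The difficulty is that the negative part of $F_k$ might escape to infinity. It cannot, because at large lags $F_k$ varies too slowly to fall far below zero between consecutive integers. The same fact lets us make the integral of a certificate strictly negative.

**Lemma 2 (Strict certificates).** If $\sigma>\sigma_p(\gamma)$, then $\mathcal S_\sigma$ contains a $(p,\gamma)$-certificate with $I_\gamma(F)<0$.

## IV. Accuracy Limits

### A. A Fixed Building Stock

**Theorem 1 (Best admissible kernel).** Under Assumptions 1 to 3, if $\eta\to0$ with $\bar\tau\eta$ fixed, then
$$\mathcal E(c,\eta)=\exp\Big[-\frac{K_\alpha+o(1)}\eta\Big].$$

A smaller error would contradict Proposition 1 applied to a strict certificate. A larger best error would give, through the Hahn–Banach theorem and Proposition 2, a certificate in some $\mathcal B_\sigma$ with $\sigma<\sigma_0(\alpha)$. The exponent does not depend on the physical time constant, because it is set by the singularity $x^{\alpha-1}$ of the response at short lags.

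### B. All Time Constants at Once

The estimator of [1] searches over $\bar\tau$, so it is useful to have one scheme that is accurate for every value.

**Theorem 2 (Best monotone scheme).** Under Assumptions 1 to 3, as $\eta\to0$, both $\mathcal E^*(\eta)$ and $\sup_{c>0}\mathcal E(c,\eta)$ have the form
$$\exp\Big[-\frac{K^*_\alpha+o(1)}\eta\Big].$$

In the worst case over $c$, designing a separate kernel for each time constant therefore gains nothing in the exponent over the recursive form $1/(1+c\phi)$.

## V. The Constants and the Order One Half

### A. Theta and Bessel Bounds

**Theorem 3 (Values of the exponents).** Let $0<\alpha<1$.

(i) The exponents satisfy
$$\frac{\pi^3}4\le K_\alpha\le\frac\pi2\,j_\alpha^2,\qquad \frac{\pi^3}{2\lceil\pi/(1-\alpha)\rceil}\le K^*_\alpha\le\frac\pi2\,j_{-\alpha}^2.$$

(ii) For $\alpha=\frac12$ both upper bounds are attained, so $K_{1/2}=\pi^3/2$ and $K^*_{1/2}=\pi^3/8$.

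(iii) For $\alpha\ne\frac12$ both upper bounds are strict.

The upper bounds use the extremal functions of [9]–[11] as certificates. The lower bounds come from positive quadrature rules obtained by exponentiating integrated theta series. Parts (ii) and (iii) reflect an arithmetic fact. The squared ratios of the positive zeros of $J_{\pm\alpha}$ to the first one are all integers exactly when $\alpha=\frac12$.

Since $j_\alpha<j_1<3.84$ and $j_{-\alpha}^2<2(1-\alpha)(3-\alpha)$ [13, Ch. 15], each upper bound in (i) is less than three times the corresponding lower bound, and $\pi(1-\alpha)\le K^*_\alpha\le3\pi(1-\alpha)$. The exponent $K^*_\alpha$ thus vanishes linearly as the stock becomes homogeneous, in agreement with the first-order barrier at $\alpha=1$ [5].

### B. Optimal Kernels

**Theorem 4 (Perfect squares).** Let $\alpha=\frac12$ and $\eta\to0$ with $\bar\tau\eta$ fixed. If kernels $w^{(\eta)}$ satisfy $\Delta(w^{(\eta)};c,\eta)\le\exp[-(\pi^3/2-o(1))/\eta]$, then for every fixed $n\ge0$,
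$$\sqrt{\pi\bar\tau}\;w_n^{(\eta)}\ \longrightarrow\ \#\{k\in\mathbb Z:k^2=n\}.$$

Such kernels exist by Theorem 1. Their limit must be carried by the zeros of the extremal certificate $\sin^2(\pi\sqrt x)/(x-1)$.

**Example 1 (The first five lags).** For the kernel of [1] with $\alpha=\frac12$, the same rescaled weights tend to $\sqrt\pi\binom{2n}n4^{-n}$, or about $1.77,\ 0.89,\ 0.66,\ 0.55,\ 0.48$. For optimal kernels they tend to $1,\ 2,\ 0,\ 0,\ 2$. No family of nonincreasing kernels can therefore attain $K_{1/2}$.

## VI. Conclusion

For $0<\alpha<1$, the first-order error of the kernel in [1] on a frequency band can be made exponentially small in $1/\eta$ without giving up nonnegative weights. The best exponents are exactly the constants (4), and at order one half they equal $\pi^3/2$ and $\pi^3/8$.

The results are asymptotic and concern the response to band-limited forcing, so they make no claim about forecast errors on load data. The optimal kernels depend on the band, and their existence is proved by duality rather than by a formula. Closed forms for the exponents at $\alpha\neq\frac12$ remain open.

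# Supplementary Material

We use the following standard facts [14], [15].

- A function of exponential type $\eta$ in a half-plane that is bounded by $M$ on the boundary is bounded by $Me^{\eta d}$ at distance $d$ from it.
- An entire function of exponential type that is integrable on $\mathbb R$ is bounded there.
- A subharmonic function on a half-plane or slit plane that is bounded above and has nonpositive values at all finite boundary points is nonpositive.

The constant $C$ may change from line to line, and $F^\pm$ are the positive and negative parts of $F$.

## S-I. Proofs

### A. Proposition 1 (Transfer)

*An integral representation.* By the Paley–Wiener theorem, the Fourier transform of $F(r^2)$ is smooth, even and supported in $[-\sigma,\sigma]$. A smooth even function of $\xi$ is a smooth function of $\xi^2$ [16], so
$$F(r^2)=\int_{\mathbb R}\psi(\xi^2/4)e^{ir\xi}d\xi$$
for a smooth $\psi$ supported in $[-1,\sigma^2/4]$. Put $\Psi(v)=(i\sqrt{\pi v})^{-1}\int\psi(t)e^{vt}dt$ for $\operatorname{Re}v>0$. Laplace inversion and the identity $\int e^{-v\xi^2/4+ir\xi}d\xi=2\sqrt{\pi/v}\,e^{-r^2/v}$ give, for $x\ge0$ and $R\ge1$,
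$$F(x)=\int_{\operatorname{Re}v=R}\Psi(v)e^{-x/v}dv,\qquad|\Psi(v)|\le C_N|v|^{-N}e^{\sigma^2R/4}.\tag{S1}$$
The bound follows by integration by parts. It holds for every $N$, with $C_N$ independent of $R$.

*The estimate.* Since $F$ is bounded on $[0,\infty)$, we may assume that $\eta$ is small. The function $D(s)=\sum_nw_ne^{-ns}-1/(1+cs^\alpha)$ is analytic for $\operatorname{Re}s>0$, continuous up to the boundary and bounded by 2. By (S1) and Fubini's theorem, the quantity to be estimated is
$$\int_{\operatorname{Re}v=R}\Psi(v)D(1/v)\,dv.$$
The harmonic measure of $[-i\eta,i\eta]$ at the point $1/v$ equals
$$\frac1\pi\int_{-\eta}^{\eta}\frac{R\,d\theta}{|1-i\theta v|^2},$$
which is at least $2\eta R/[\pi(1+\sqrt\eta)^2]$ when $|v|\le\eta^{-1/2}$. Fix $\delta>0$ with $\sigma^2/4+\delta<2m/\pi$. For these $v$ and small $\eta$, the two-constants theorem gives $|D(1/v)|\le2e^{-(\sigma^2/4+\delta)R}$.

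Take $R=\delta^{-1}\log(1/\eta)$. The part of the integral with $|v|\le\eta^{-1/2}$ is at most $Ce^{-\delta R}=C\eta$. The rest is at most $C_N\eta^{(N-2)/2-\sigma^2/(4\delta)}$, which is $O(\eta)$ for a large fixed $N$. ∎

### B. Lemma 1 (Growth)

Let $\tilde F(z)=F(z)/[S(1+\sqrt{-z})^6]$ on $\mathbb C\setminus[0,\infty)$. The factor $|1+\sqrt{-z}|^6$ lies between $1$ and $8(1+|z|)^3$, and equals $(1+x)^3$ on the cut. Thus $|\tilde F|\le1$ on the cut, and it suffices to show that
$$\log|\tilde F(z)|\le\eta|\operatorname{Im}z|+\sigma\operatorname{Re}\sqrt{-z}.$$
In case (a) this is the first standard fact, applied in the variable $\sqrt{-z}$.

In case (b) we use a harmonic majorant of the Akhiezer–Levin kind. Put $a=2m/(\pi\eta^2)$, so that $2\eta\sqrt a=\sigma$. With the principal root, define
$$U(z)=\eta\operatorname{Im}\int_0^z\sqrt{1+a/\zeta}\,d\zeta\qquad(\operatorname{Im}z>0),$$
and extend $U$ by continuity and by $U(\bar z)=U(z)$. For $x\ge0$,
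$$U(x)=0,\qquad U(-x)=\eta\int_0^{\min(x,a)}\sqrt{a/t-1}\,dt\le\sigma\sqrt x.\tag{S2}$$
In particular $U=\eta\pi a/2=m/\eta$ on $(-\infty,-a]$. The primitive is purely imaginary on $(-a,0)$, so by reflection $U$ is harmonic on $\Omega=\mathbb C\setminus((-\infty,-a]\cup[0,\infty))$. The primitive equals $z+\frac a2\log z+O(1)$ at infinity, so $U-\eta|\operatorname{Im}z|$ is bounded.

Since $|F(z)|\le Se^{m/\eta+\eta|\operatorname{Im}z|}$, the subharmonic function $\log|\tilde F|-U$ is bounded above on $\Omega$. It is nonpositive on both slits, hence on $\Omega$. Finally, $U-\eta\operatorname{Im}z-\sigma\operatorname{Re}\sqrt{-z}$ is harmonic and bounded above in the upper half-plane. It is nonpositive on $\mathbb R$ by (S2), hence in that half-plane. The lower half-plane follows by symmetry. ∎

### C. Proposition 2 (Compactness)

We omit the index $k$ in the first two steps. No constant depends on it.

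*Step 1: a uniform growth bound.* Let $S=\max\{1,\sup_{x\ge0}|F(x)|/(1+x)^3\}$. Then Lemma 1 applies. On a unit circle centered at $x\ge0$ we have $\operatorname{Re}\sqrt{-z}\le1$, so Cauchy's estimate gives $|F'(x)|\le CS(1+x)^3$.

If $S>1$, the supremum is attained at some $x_0$, and $|F|\ge\frac12S(1+x_0)^3$ on an interval $[x_0,x_0+1/C]$. Since $\rho(x)\ge C^{-1}(1+x)^{-3}$ and $\int|F|\rho=1$, it follows that $S\le C$. Thus (5) holds with a uniform constant.

*Step 2: the negative part at large lags.* We adapt the Plancherel–Pólya argument. In the closed upper half-plane let
$$H(z)=F(z)\,e^{i\eta z-(\sigma+1)\sqrt{-z}}\,(z+i)^{\gamma-1}(\varepsilon z+i)^{-2\alpha}.$$
By (5), $|H(z)|\le C(1+|z|)^3$. On the positive axis $|H|\le C|F|\rho$, and on the negative axis $|H(x)|\le C(1+|x|)^3e^{-\sqrt{|x|}}$. Hence $\int_{\mathbb R}|H|\le C$.

For $\delta>0$, the bounded analytic function $H(z)(1-i\delta z)^{-3}$ is the Poisson integral of its boundary values. Letting $\delta\to0$, we obtain
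$$\int_{\mathbb R}|H(x+iy)|\,dx\le C\qquad\text{for all }y\ge0.\tag{S3}$$

Let $L\ge2$ be an integer with $\eta L\le1$. If $x\ge L^2$ and $z=x+Le^{it}$ with $0\le t\le\pi$, then $\eta\operatorname{Im}z\le1$, $\operatorname{Re}\sqrt{-z}\le1$ and $|z|\le\frac32x$. Therefore $|F(z)|\rho(x)\le C|H(z)|$. Since $F$ is real, Cauchy's formula gives
$$|F'(x)|\le\frac1{\pi L}\int_0^\pi|F(x+Le^{it})|\,dt,$$
and (S3) yields $\int_{L^2}^\infty|F'|\rho\le C/L$.

On $[n,n+1]$ with $n\ge1$ we have $F^-\le\int_n^{n+1}|F'|$, because $F(n)\ge0$. The weight $\rho$ varies by a bounded factor on such an interval. Summing over $n$,
$$\int_{L^2}^\infty F^-\rho\,dx\le C/L.\tag{S4}$$

*Step 3: the limit.* By Step 1 and Montel's theorem, a subsequence converges locally uniformly to a function $F$. It lies in $\mathcal B_\sigma$ by (5) and is nonnegative at the integers $n\ge p$.

The hypotheses give $\int F_k^+\rho_k\le\frac12\le\int F_k^-\rho_k$. Moreover $\rho_k\to x^{\gamma-1}$ pointwise and $\rho_k\le Cx^{\gamma-1}$. Fatou's lemma gives $I_\gamma(|F|)\le1$ and $I_\gamma(F^+)\le\frac12$. Dominated convergence on $[0,L^2]$ and (S4) give $I_\gamma(F^-)\ge\frac12-C/L$ for every $L$. Hence $F\not\equiv0$ and $I_\gamma(F)\le0$. ∎

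### D. Lemma 2 (Strict Certificates)

Choose $\delta>0$ and a certificate $F\in\mathcal B_{\sigma-2\delta}$. The function $(F(r^2)-F(0))/r^2$ is integrable and of exponential type, hence bounded. So $|F(x)|\le C(1+x)$ for $x\ge0$.

Define $u_\delta$ by letting $u_\delta(r^2)$ be the square of the Fourier transform of a smooth even probability density supported in $[-\delta/2,\delta/2]$. Then $u_\delta\in\mathcal S_\delta$, $u_\delta(0)=1$ and $0\le u_\delta\le1$ on $[0,\infty)$.

We claim that $I_\gamma(x^ku_\delta F)>0$ for some integer $k\ge1$. Otherwise the functions
$$F_k=x^ku_\delta F\big/I_\gamma(x^ku_\delta|F|)$$
satisfy the hypotheses of Proposition 2 with $\eta_k=\varepsilon_k=0$. The denominators grow faster than $X^k$ for every $X$, so $F_k\to0$ locally uniformly. This contradicts Proposition 2.

For this $k$ and a small $t>0$, the factor $1-tx^ku_\delta$ is positive on $[0,\infty)$. The function $\hat F=(1-tx^ku_\delta)F$ is therefore a certificate in $\mathcal B_{\sigma-\delta}$ with $I_\gamma(\hat F)<0$. By dominated convergence, $\hat F(x)u_\delta(t'x)$ has all the required properties when $t'>0$ is small. ∎

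### E. Theorem 1 (Best Admissible Kernel)

Put $\rho=c\,\Gamma(\alpha)g_c=x^{\alpha-1}q(x/\bar\tau)$. Note that $c$ is a constant multiple of $\eta^{-\alpha}$.

*Lower bound on the error.* Let $m>K_\alpha$. Lemma 2 gives a $(0,\alpha)$-certificate $F\in\mathcal S_\sigma$ with $\pi\sigma^2/8<m$ and $I_\alpha(F)<0$. By dominated convergence, $\int F\rho\to I_\alpha(F)$. Hence, for small $\eta$, every kernel satisfies
$$\sum_nw_nF(n)-\int Fg_c\ \ge\ -\int Fg_c\ \ge\ \eta^\alpha/C.$$
Since $\alpha<1$, Proposition 1 shows that $\mathcal E\ge e^{-m/\eta}$ for small $\eta$.

*Upper bound on the error.* Let $0<m'<m<K_\alpha$, and suppose that $\mathcal E\ge e^{-m'/\eta}$ along a sequence $\eta\to0$. The frequency responses of kernels form a convex subset of $C([-\eta,\eta])$ at distance $\mathcal E$ from the exact response. By the Hahn–Banach and Riesz theorems, there is a complex measure $\lambda$ on $[-\eta,\eta]$ of total variation one such that $f(x)=\operatorname{Re}\int e^{-i\theta x}d\lambda(\theta)$ satisfies
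$$\inf_{n\ge0}f(n)-\int fg_c\ \ge\ \mathcal E.$$
The function $F=f-\inf_{n\ge0}f(n)$ extends to a real entire function of exponential type at most $\eta$. It is bounded by 2 on $\mathbb R$ and nonnegative at the integers $n\ge0$. For small $\eta$ we have $c\,\Gamma(\alpha)\ge1$, so $\int F\rho\le-\mathcal E$.

After division by $\int|F|\rho$, the function is bounded on $\mathbb R$ by $2/\mathcal E\le e^{m/\eta}$ for small $\eta$. Proposition 2 with $\varepsilon=1/\bar\tau$ gives $\sigma_0(\alpha)^2\le8m/\pi$, contrary to $m<K_\alpha$. ∎

### F. Theorem 2 (Best Monotone Scheme)

By (3), it suffices to bound $\sup_c\mathcal E$ from below and $\mathcal E^*$ from above. Put $a_\alpha=\alpha/\Gamma(1-\alpha)\le1$.

*Lower bound on the error.* Let $m>K^*_\alpha$. Take a $(1,1-\alpha)$-certificate $F\in\mathcal S_\sigma$ with $\pi\sigma^2/8<m$ and $I_{1-\alpha}(F)<0$. By (1), $g_c(x)/c$ is at most $Cx^{-1-\alpha}$ and tends to $a_\alpha x^{-1-\alpha}$ as $c\to0$. We can therefore fix a small $c$ with $\int xF\,g_c<0$.

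The function $xF$ belongs to $\mathcal S_\sigma$ and is nonnegative at all integers $n\ge0$. Proposition 1 gives $\mathcal E(c,\eta)\ge e^{-m/\eta}$ for small $\eta$.

*Upper bound on the error.* Let $\mathcal C\subset C([-\eta,\eta])$ be the convex cone of those ratios $\phi(e^{-i\theta})/(i\theta)^\alpha$, with $\phi$ a monotone scheme, that extend continuously to $\theta=0$. Let $d$ be its distance from the constant function 1. Both $\phi(e^{-i\theta})$ and $(i\theta)^\alpha$ have nonnegative real parts, so
$$\Big|\frac1{1+c\phi}-\frac1{1+c(i\theta)^\alpha}\Big|\le\Big|\frac{\phi}{(i\theta)^\alpha}-1\Big|\qquad\text{for all }c>0.$$
Hence $\mathcal E^*\le d$.

Suppose that $d\ge e^{-m/\eta}$ along a sequence $\eta\to0$, where $0<m<K^*_\alpha$. Separation gives a complex measure $\lambda$ of total variation one with
$$\operatorname{Re}\int y\,d\lambda\ge0\quad(y\in\mathcal C),\qquad\operatorname{Re}\int d\lambda\le-d.$$
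Define
$$F(x)=\operatorname{Re}\int_{\theta\ne0}\frac{1-e^{-i\theta x}}{x\,(i\theta)^\alpha}\,d\lambda(\theta).$$
This extends to a real entire function of exponential type at most $\eta$, bounded by $\eta^{1-\alpha}\le1$ on $\mathbb R$. For $n\ge1$, the scheme $1-z^n$ has a ratio that vanishes at $\theta=0$, which gives $F(n)\ge0$.

It remains to handle a possible atom of $\lambda$ at zero. Write $(1-z)^\alpha=\sum_js_j(1-z^j)$, where $0<s_j\le Cj^{-1-\alpha}$. Since $\sum_js_j\min(2,j|\theta|)\le C|\theta|^\alpha$, the ratios of the schemes $\sum_{j>J}s_j(1-z^j)$ are uniformly bounded. They lie in $\mathcal C$, equal 1 at $\theta=0$, and tend to zero elsewhere as $J\to\infty$. Thus $\operatorname{Re}\lambda(\{0\})\ge0$.

Finally, $a_\alpha\int_0^\infty(1-e^{-i\theta x})x^{-1-\alpha}dx=(i\theta)^\alpha$, and the integral of the absolute value is $C|\theta|^\alpha$. Fubini's theorem gives $I_{1-\alpha}(|F|)<\infty$ and
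$$a_\alpha I_{1-\alpha}(F)=\operatorname{Re}\lambda(\{\theta\ne0\})\le-d.$$
So $F/I_{1-\alpha}(|F|)$ is bounded on $\mathbb R$ by $1/d\le e^{m/\eta}$. Proposition 2 with $\varepsilon=0$ gives $\sigma_1(1-\alpha)^2\le8m/\pi$, a contradiction. ∎

### G. Theorem 3 (Values of the Exponents)

*(i) Upper bounds.* We use [11, Corollary 5], written in the variable $x=r^2$. For $\nu>-1$, let
$$P_\nu(x)=\frac{x^{-\nu}J_\nu(j_\nu\sqrt x)^2}{x-1}.$$
The cited result states that $P_\nu$ belongs to $\mathcal B_{2j_\nu}$, is integrable against $x^\nu dx$ on $(0,\infty)$, is nonnegative on $[1,\infty)$ and has $\int_0^\infty P_\nu x^\nu dx\le0$. It also states that the positive multiples of $P_\nu$ are the only nonzero functions with these four properties.

Hence $xP_\alpha$ is a $(0,\alpha)$-certificate and $P_{-\alpha}$ is a $(1,1-\alpha)$-certificate. The upper bounds follow from (4).

*(i) Lower bounds.* Write $v=1/s$ and $R=\operatorname{Re}v\ge1$. For a positive integer $N$, the transformation formula of the theta function gives
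$$\Theta_0(s):=\frac2\pi\sum_{k,l\in2\mathbb Z+1}e^{-(k^2+l^2)s/2}=v\,[1+O(e^{-\pi^2R/2})],$$
$$\Theta_N(s):=\sum_{(k,l)\in\mathbb Z^2\setminus\{0\}}e^{-N(k^2+l^2)s}=\frac{\pi v}N\,[1+O(e^{-\pi^2R/N})]-1.$$
For $p=0$, take $\Theta=\gamma\Theta_0$ and $\kappa=\pi^2/2$. For $p=1$, take $N=\lceil\pi/\gamma\rceil$, $\Theta=\Theta_N+(\gamma-\pi/N)\Theta_0$ and $\kappa=\pi^2/N$. In both cases
$$\Theta(s)=\sum_{n\ge1}\beta_ne^{-ns}=\gamma v-p+O(|v|e^{-\kappa R}),\qquad\beta_n\ge0.$$

Define coefficients $\mu_n\ge0$ by
$$M(s)=\exp\Big(-ps+\sum_{n\ge1}\frac{\beta_n}ne^{-ns}\Big)=\sum_{n\ge p}\mu_ne^{-ns}.$$
Since $-M'/M=p+\Theta$, the derivative of $\log M(1/v)-\gamma\log v$ with respect to $v$ is $O(e^{-\kappa R})$. This function therefore has the same limit along all horizontal rays, and
$$M(1/v)=C_0v^\gamma[1+O(e^{-\kappa R})],\qquad C_0>0.\tag{S5}$$

Let $F\in\mathcal S_\sigma$ with $\sigma^2/4<\kappa$. By (S1),
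$$\sum_{n\ge p}\mu_nF(n)-\frac{C_0}{\Gamma(\gamma)}I_\gamma(F)=\int_{\operatorname{Re}v=R}\Psi(v)\,[M(1/v)-C_0v^\gamma]\,dv.$$
Fubini's theorem applies because $\sum_n\mu_n|e^{-n/v}|=M(R/|v|^2)$ and $I_\gamma(|e^{-x/v}|)$ are both $O(|v|^{2\gamma})$. By (S5) the right side is $O(e^{(\sigma^2/4-\kappa)R})$, and letting $R\to\infty$ shows that it is zero.

Thus $I_\gamma(F)\ge0$ whenever $F(n)\ge0$ for all integers $n\ge p$. Lemma 2 gives $\sigma_p(\gamma)^2\ge4\kappa$, and (4) gives both lower bounds.

*(ii)* For $F\in\mathcal S_\sigma$ we have $I_{1/2}(F)=\int_{\mathbb R}F(r^2)dr$. By Poisson summation, this equals $\sum_{k\in\mathbb Z}F(k^2)$ if $\sigma<2\pi$, and also $2\sum_{k\in2\mathbb Z+1}F(k^2)$ if $\sigma<\pi$. Lemma 2 gives $\sigma_0(\frac12)\ge2\pi$ and $\sigma_1(\frac12)\ge\pi$. These match the upper bounds, since $j_{1/2}=\pi$ and $j_{-1/2}=\pi/2$.

*(iii)* Let $\nu=\pm\alpha$ with $\alpha\ne\frac12$. Let $j_{\nu,k}$ be the positive zeros of $J_\nu$, and put $x_k=(j_{\nu,k}/j_\nu)^2$. With $y_k=(k+\nu/2-1/4)\pi$, McMahon's expansion [13, Sec. 15.53] gives
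$$j_{\nu,k}^2=y_k^2-\frac{4\nu^2-1}4-\frac{(4\nu^2-1)(4\nu^2-7)}{48\,y_k^2}+O(k^{-4}).$$
The third differences of $x_k$ tend to zero. If every $x_k$ were an integer, these differences would eventually vanish, and $x_k$ would eventually be a polynomial in $k$. The nonzero coefficient of $y_k^{-2}$ excludes this. Fix a noninteger $x_k$, which is a double zero of $P_\nu$.

By the uniqueness statement in (i), $P_\nu/(x-x_k)^2$ has a strictly positive integral against $x^\nu dx$. Take $0<\delta<\operatorname{dist}(x_k,\mathbb Z)$ and define the entire function
$$Q(x)=\frac{P_\nu(x)}{x-1}\Big(1-\frac{\delta^2}{(x-x_k)^2}\Big).$$
Then $Q\ge0$ outside $[x_k-\delta,x_k+\delta]$, and $\int_0^\infty(x-1)Q(x)x^\nu dx<0$.

For $t<1$ close to 1, the function $F_t(x)=(x-1)Q(tx)$ is nonnegative at the positive integers and belongs to $\mathcal B_{2j_\nu\sqrt t}$. A change of variable shows that $\int_0^\infty F_tx^\nu dx$ is continuous in $t$, so it remains negative. Hence $xF_t$ for $\nu=\alpha$, and $F_t$ for $\nu=-\alpha$, are certificates that improve the upper bounds of (i). ∎

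### H. Theorem 4 (Perfect Squares)

Let $\mu_\eta$ be the even measure on $\mathbb R$ that gives total mass $\sqrt{\pi\bar\tau}\,w^{(\eta)}_n$ to $\{\pm\sqrt n\}$ for each $n\ge0$. Let $f$ be real entire, rapidly decreasing on $\mathbb R$ and of exponential type $\sigma<2\pi$. Its even part is $F(r^2)$ with $F\in\mathcal S_\sigma$. Proposition 1 and (1) give
$$\int f\,d\mu_\eta=\int_0^\infty F(x)x^{-1/2}q(x/\bar\tau)\,dx+O(\sqrt\eta)\ \longrightarrow\ \int_{\mathbb R}f\,dr.\tag{S6}$$

Taking $f\ge0$ shows that each atom of $\mu_\eta$ stays bounded. Let $\mu$ be an atomwise limit along any subsequence. It suffices to show that $\mu$ is counting measure on $\mathbb Z$. Fatou's lemma and (S6), applied to the translates of one nonzero $f\ge0$, give $\sup_t\mu([t,t+1])<\infty$.

Suppose that $f$ in (S6) is nonnegative outside a bounded set. Applying (S6) to $r^2f$ shows that $\int_{|r|>X}f\,d\mu_\eta=O(X^{-2})$ as $X\to\infty$, uniformly for small $\eta$. Hence
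$$\int f\,d\mu=\int_{\mathbb R}f\,dr.\tag{S7}$$

This identity extends to every real entire $f$ of type $2\pi$ that is $O(r^{-2})$ and nonnegative outside a bounded set. To see this, apply it to $f(tr)\,u_1((1-t)^2r^2)$, with $u_1$ as in the proof of Lemma 2. That function has type at most $2\pi t+1-t<2\pi$ for $0<t<1$. The bound on $\mu$ of unit intervals permits dominated convergence as $t\uparrow1$.

Now take $f(r)=\sin^2(\pi r)/(r^2-1)$. It is a positive multiple of $r^2P_{1/2}(r^2)$, so its integral is nonpositive. It vanishes at the integers and is positive at all other points $\pm\sqrt n$. By (S7), $\mu$ is carried by $\mathbb Z$. Finally, the choice $f(r)=\sin^2(\pi r)/[\pi(r-k)]^2$ in (S7) gives $\mu(\{k\})=1$ for every integer $k$. ∎
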